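# FRACTIONAL INFORMATION AND THE EFFICIENCY OF *M*-ESTIMATES IN SIMPLE LINEAR REGRESSION WITH INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a simple linear model whose regressors are attracted to a stable law with index $\alpha\in(0,2)$, and find the lightest tail that the normalized error of a slope estimate can have in the limit. Suppose, for instance, that the regressors have asymptotically Pareto tails or that the errors have finite Fisher information. Then this tail is $\exp\{-(R+o(1))t^\alpha\}$. For symmetric errors, $R$ is a multiple of the squared $H^{\alpha/2}$ seminorm of the square root of the error density. The bound is attained with no knowledge of the error distribution and, under a second order tail condition, with no knowledge of the regressor distribution. In contrast, if $R<\infty$ and the error density is positive and continuous, then no *M*-estimate with a fixed continuous loss attains the bound unless the errors are normal and the loss is quadratic. This applies in particular to maximum likelihood.

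**1. Introduction.** This paper asks how well a slope can be estimated when the regressors have infinite variance. The observations follow the model

$$Y_i=\beta X_i+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\{X_i\}\overset{\rm iid}{\sim}F$ and $\{Z_i\}\overset{\rm iid}{\sim}G$ are independent. Throughout,

$$P(|X_1|>x)=x^{-\alpha}L(x),\qquad \frac{P(X_1>x)}{P(|X_1|>x)}\to p\quad\text{as }x\to\infty,\tag{1.2}$$

with $0<\alpha<2$ and $L$ slowly varying. We write $a_n$ for the $1-n^{-1}$ quantile of $|X_1|$.

Davis and Wu [9], following Davis et al. [8], showed that $a_n(\hat\beta-\beta)$ has a limit distribution for a wide class of *M*-estimates. They did the same for the least dispersion estimate (see Blattberg and Sargent [6]), whose error has the lightest tail among linear unbiased estimates. These estimates share one scaling and have non-normal limits, so the usual theory of efficiency does not rank them. It is natural to apply the idea of least dispersion to the limit distribution, and to all estimates. *How light can the limiting tail be, and is there a loss function which achieves it?*

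For an arbitrary sequence of estimates $\hat\beta=\hat\beta_n$, put

$$T(t)=\limsup_{n\to\infty}\ \sup_\beta P_\beta\big(a_n|\hat\beta-\beta|>t\big),\qquad \mathscr E(\hat\beta)=\liminf_{t\to\infty}\frac{-\log T(t)}{t^\alpha}.\tag{1.3}$$

We call $\mathscr E$ the *tail exponent*, and call an estimate *efficient* if it maximizes $\mathscr E$. For small $\delta$, the exponent gives an asymptotic confidence interval of level $1-\delta$ with half-width about $a_n^{-1}(\mathscr E^{-1}\log\delta^{-1})^{1/\alpha}$.

In Section 2 we show, under a mild assumption, that $\mathscr E\le R(G)$ for an explicit number $R(G)$. If $G$ is symmetric with density $g$, then

$$R(G)=2^\alpha I_\alpha(G),\qquad I_\alpha(G)=\frac{\alpha}{4}\iint\frac{\big(\sqrt{g(y)}-\sqrt{g(z)}\big)^2}{|y-z|^{1+\alpha}}\,dy\,dz .$$

Thus the role of Fisher information is taken over by its fractional version, which is also the Donsker–Varadhan [10] functional of a symmetric stable process.

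In Section 3 we construct one estimate with $\mathscr E\ge R(G)$ for every $G$. Under a second order condition on the tails of $F$, it does not depend on $F$ or $\alpha$ either. As a consequence, when $L$ has a positive limit, the rate $a_n$ can be improved if and only if $I_\alpha(G)=\infty$.

In Section 4 we answer the second half of the question. Under the assumption of Section 2, and for a positive continuous error density, an *M*-estimate with a fixed continuous loss can be efficient only if the errors are normal and the loss is quadratic. So maximum likelihood, which is efficient in regular models with finite variance, fails here for every such non-normal density.

Section 5 gives examples. For Cauchy regressors and standard Cauchy errors, the best tail is $\exp\{-(2/\pi+o(1))t\}$, while that of Huber's estimate is at least $ct^{-3}$.

Earlier work on this model compares particular estimates. Kurz-Kim et al. [15] treat linear unbiased estimates, and Mikosch and de Vries [17] the tails of least squares. He et al. [12] study tails for a fixed design. Balkema and Embrechts [2] compare many estimates by simulation, and discuss the limiting Poisson model and irregular error densities. We know of no earlier sharp efficiency bound under (1.2).

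The criterion (1.3) is in the tradition of Bahadur [1] and Sievers [20]. The closest work is that of Hayashi [11], who bounded large deviation rates in known non-regular parametric families and verified attainment for certain location families. The way in which $R$ is formed from Hellinger integrals, and the testing argument behind the bound $\mathscr E\le R$, are his, carried over to a different limit. For location, an exact Hellinger exponent over moment classes was recently found by van Parys and Zwart [18]. Adaptation to unknown errors in regular regression models is due to Bickel [3]; for recent results on adaptive rates with irregular errors see [7] and [21]. Our main contributions are the exact adaptation in Theorem 3.1 and the characterization in Theorem 4.1.

**2. The information bound.** Let $\nu$ be the measure on $\mathbf R\setminus\{0\}$ with $\nu(x,\infty)=px^{-\alpha}$ and $\nu(-\infty,-x)=(1-p)x^{-\alpha}$ for $x>0$. By (1.2),

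$$nP(tX_1/a_n\in\cdot)\to t^\alpha\nu\quad\text{weakly on }\{|x|>\delta\}\text{ for all }t,\delta>0.\tag{2.1}$$

Let $G_x$ be the law of $Z_1+x$. For $0<s<1$ define

$$h_s(x)=1-\int (dG)^{1-s}(dG_x)^s,\qquad \Lambda(s)=\int h_s\,d\nu,$$

and put $h=h_{1/2}$ and $I=I_\alpha(G)=\Lambda(1/2)$. Since $h_s(-x)=h_{1-s}(x)$, the function $h$ is even and $I$ does not depend on $p$. Since $h_s$ is nonnegative and concave in $s$,

$$2\min(s,1-s)\,h\le h_s\le 2h.\tag{2.2}$$

Call a pair $A,B\ge0$ *admissible* if $(1-s)A+sB\ge\Lambda(s)$ for all $s\in(0,1)$, and set

$$R=R(G)=\inf\big\{(A^{1/\alpha}+B^{1/\alpha})^\alpha:\ (A,B)\text{ admissible}\big\}.$$

Every admissible pair has $\max(A,B)\ge I$, and $(2I,2I)$ is admissible when $I<\infty$. Hence

$$0<I\le R\le 8I .\tag{2.3}$$

By the *symmetric case* we mean that $p=1/2$ or that $G$ is symmetric about some point. Proposition A.1 of the Appendix shows that then $R=2^\alpha I$. It also shows that $I<\infty$ if and only if $G$ has a density $g$ with $\sqrt g$ in the Sobolev space $H^{\alpha/2}$.

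**Assumption 1.** $I_\alpha(G)<\infty$. Moreover, either $L(x)$ has a finite positive limit, or $I_{\alpha'}(G)<\infty$ for some $\alpha'\in(\alpha,2)$.

This holds for every $F$ satisfying (1.2) if $G$ has finite Fisher information.

**THEOREM 2.1.** *Under Assumption 1, every sequence of estimates, even one which uses $F$ and $G$, satisfies $\mathscr E(\hat\beta)\le R(G)$. In the symmetric case, moreover, for every $t>0$,*

$$T(t)\ge\tfrac12\exp\{-r-\sqrt{2r}\},\qquad\text{where } r=I_\alpha(G)(2t)^\alpha .\tag{2.4}$$

The following notation will be used again in Section 4. Fix $s\in(0,1)$ and $t>0$. Put $x_i=tX_i/a_n$ and $V=a_n\hat\beta/t$, and let $F_n$ be the law of $x_1$. When $\beta=ut/a_n$, the pair $(x_1,Y_1)$ has a law $P_u$ with density $g(y-ux)$ relative to $F_n(dx)\,dy$. Put

$$q_s(x,y)=g(y)^{1-s}g(y-x)^s,\qquad \ell(x,y)=\log\frac{g(y-x)}{g(y)},\qquad S=\sum_{i=1}^n\ell(x_i,Y_i).$$

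Let $Q$ be the law with density $q_s/r_n$, where $r_n=1-Eh_s(x_1)$, and let $\Lambda_n(s)=-n\log r_n$. Then, almost surely under $Q^n$,

$$\log\frac{dQ^n}{dP_u^n}=(s-u)S+\Lambda_n(s),\qquad u=0,1.\tag{2.5}$$

By Proposition A.2, $\Lambda_n(s)\to t^\alpha\Lambda(s)$. For small $|\theta|$ we have $E_Qe^{\theta S}=\exp\{\Lambda_n(s)-\Lambda_n(s+\theta)\}$. Convergence of these moment generating functions gives

$$E_QS\to-t^\alpha\Lambda'(s),\qquad \operatorname{Var}_QS\to-t^\alpha\Lambda''(s).\tag{2.6}$$

The tangent to $\Lambda$ at $s$ takes at $0$ and $1$ the nonnegative values

$$A(s)=\Lambda(s)-s\Lambda'(s),\qquad B(s)=\Lambda(s)+(1-s)\Lambda'(s).$$

We say that an event holds *with high probability* (w.h.p.) if $\lim_{t\to\infty}\limsup_{n\to\infty}$ of the probability of its complement is zero.

**LEMMA 2.1.** *Let $\mathscr E(\hat\beta)\ge E$, where $0<E<\infty$, and let $u\in\{0,1\}$ and $z'>z\ge0$. Suppose that the sample has a law $\mathbf Q=\mathbf Q_{n,t}\ll P_u^n$ under which $\log(d\mathbf Q/dP^n_u)\le zt^\alpha$ w.h.p. Then $|V-u|\le(z'/E)^{1/\alpha}$ w.h.p. under $\mathbf Q$.*

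Proof. With $v=(z'/E)^{1/\alpha}$,

$$\mathbf Q(|V-u|>v)\le e^{zt^\alpha}P_u^n(|V-u|>v)+\mathbf Q\big(\log(d\mathbf Q/dP_u^n)>zt^\alpha\big).$$

The upper limit in $n$ of the first term is at most $e^{zt^\alpha}T(vt)\le\exp\{(z-z'+o(1))t^\alpha\}$, which tends to $0$. ∎

Proof of Theorem 2.1. Let $0<E\le\mathscr E(\hat\beta)$ be finite. By (2.5), (2.6) and Chebyshev's inequality, Lemma 2.1 applies to $Q^n$ with $u=0$ and any $z>A(s)$. It also applies with $u=1$ and any $z>B(s)$. Since $1\le|V|+|V-1|$, we obtain

$$E^{1/\alpha}\le A(s)^{1/\alpha}+B(s)^{1/\alpha}.$$

By Proposition A.1(c), the infimum of the right side over $s$ is $R^{1/\alpha}$.

For (2.4), use the same notation with $s=1/2$ and with some $t'>2t$ in place of $t$. The events $\{|V|\le t/t'\}$ and $\{|V-1|\le t/t'\}$ are disjoint. So the error probabilities under $P_0^n$ and $P_1^n$ add up to at least

$$\int\min(dP_0^n,dP_1^n)=e^{-\Lambda_n(1/2)}E_Qe^{-|S|/2}\ge\exp\big\{-\Lambda_n(1/2)-\tfrac12(E_QS^2)^{1/2}\big\}.$$

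By Proposition A.1, $\Lambda'(1/2)=0$ and $-\Lambda''(1/2)\le8I$. Apply (2.6) and let $t'\downarrow2t$. ∎

**3. An adaptive estimate.** In this section nothing is assumed about $G$. In particular, an unknown intercept may be absorbed into the errors.

**THEOREM 3.1.** (a) *For each $F$ satisfying (1.2) there is a sequence of estimates $\beta^*$, not depending on $G$, such that for every $G$, $t>0$ and $\varepsilon\in(0,1)$,*

$$T(t)\le C\exp\{-(1-\varepsilon)R(G)\,t^\alpha\}.\tag{3.1}$$

*The constant $C$ depends only on $\alpha$ and $\varepsilon$. If $R(G)=\infty$, then $T(t)=0$.*

(b) *There is a single sequence of estimates which satisfies (3.1) for every $G$ and every $F$ such that*

$$1-F(x)=c_+x^{-\alpha}+O(x^{-\alpha-\eta}),\qquad F(-x)=c_-x^{-\alpha}+O(x^{-\alpha-\eta})\tag{3.2}$$

*for some $\alpha\in(0,2)$, $\eta>0$ and $c_\pm\ge0$ with $c_++c_->0$.*

Condition (3.2) holds for the stable, Pareto and Student distributions of index less than 2. Theorems 2.1 and 3.1 together give the following.

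**COROLLARY 3.1.** *Suppose that $L$ has a finite positive limit. Then, for every $G$, the largest tail exponent is $R(G)$. An estimate with $a_n(\hat\beta-\beta)\to0$ in probability, uniformly in $\beta$, exists if and only if $G$ has no density with $\sqrt g\in H^{\alpha/2}$.*

This is a fractional counterpart of Shepp's [19] dichotomy for square summable translations, which is governed by $H^1$.

We build $\beta^*$ from tests between the points of a lattice, as in Le Cam [16] and Birgé [5]. The tests use truncated likelihood ratios, as in Huber [13]. Each lattice point receives a score which measures the evidence against it. The score of the point nearest to $\beta$ has an exponential tail, and two distant points cannot both have small scores, whatever the data. We first treat (a).

*Smoothing.* Let $M$ be a large integer and let $\mathbf T=\mathbf R/M\mathbf Z$. Let $\varphi$ be the density on $\mathbf T$ of an $N(0,M^{-2})$ variable reduced modulo $M$. Let $\mathscr F_M$ be the set of convolutions of $\varphi$ with probability measures. For $f\in\mathscr F_M$ we define $h_s$, $\Lambda$, $I$ and $R$ as before, with translations taken on $\mathbf T$. Inequalities (2.2) and $I\le R\le8I$ remain valid.

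Finitely many constants depending only on $M$ occur below, and $C_M$ denotes the largest. For $f\in\mathscr F_M$ the functions $f$, $1/f$ and $|f'|$ are bounded by $C_M$, so that $h(x)\le\min(1,C_Mx^2)$. Hence there is a set $D=\{\delta_M\le|x|\le1/\delta_M\}$ such that

$$\int_{D^c}h_s(ux)\,\nu(dx)\le1\tag{3.3}$$

for all $f\in\mathscr F_M$, $|u|\le2M$, $s$, $p$, and $\alpha\in[1/M,2-1/M]$.

Let $n_0=\lfloor n^{3/4}\rfloor$ and $\nu_n=(n-n_0)P(X_n/a_n\in\cdot)$. Let $e_n(M)$ be the supremum of $|\nu_n(U)-\nu(U)|$ over intervals $U\subset D$. By (2.1), $e_n(M)\to0$ for fixed $M$. We let $M=M_n\to\infty$ so slowly that

$$C_M\le\log n,\qquad C_M\,e_n(M)\to0.\tag{3.4}$$

This choice does not involve $G$.

*The pilot sample.* Let $\tilde\beta=Y_i/X_i$, where $i$ maximizes $|X_i|$. This is the least dispersion estimate of [9] for errors of index at most one. For every $G$, $a_n(\tilde\beta-\beta)=O_p(1)$.

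Let $\tilde\beta_0$ be the same estimate computed from the first $n_0$ observations. Put

$$f(y)=n_0^{-1}\sum_{i\le n_0}\varphi(y-Y_i+\tilde\beta_0X_i),\qquad \bar f=G*\varphi .$$

If the residuals were the true errors, we would have $E\|f-\bar f\|_1\le C_Mn_0^{-1/2}$. The use of residuals changes $f$ in $L^1$ by at most

$$C_M|\tilde\beta_0-\beta|\Big(n_0^{-1}\sum_{i\le n_0}X_i^2\Big)^{1/2}.$$

Since $\sum_{i\le n_0}X_i^2=O_p(a_{n_0}^2)$, we obtain

$$\|f-\bar f\|_1=O_p(n_0^{-1/2}\log n).\tag{3.5}$$

Let $\hat\Lambda$, $\hat I$ and $\hat R$ be the quantities belonging to $f$. By Proposition A.3, applied along almost surely convergent subsequences,

$$P(\hat R>R')\to1\quad\text{for every }R'<R(G).\tag{3.6}$$

Put $\Delta=\hat I^{-1/\alpha}$. If $\Delta>M$, or if the pilot regressors all vanish, set $\beta^*=0$. The probability of this event does not depend on $\beta$ and tends to zero, so we disregard it.

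*The scores.* Put $\beta(\theta)=\tilde\beta_0+\theta\Delta/a_n$ and $f_\theta(x,y)=f(y-\theta\Delta x)$. Let $\mu$ be the measure $\nu(dx)\,dy$ on $D\times\mathbf T$. By the scaling property of $\nu$ and the choice of $\Delta$,

$$\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2d\mu\le2|\theta-\theta'|^\alpha.\tag{3.7}$$

This bound is free of $f$, which is why the constant in (3.1) is free of $G$.

For integers $m\ge1$ put

$$b_m=2+\tfrac\alpha2\log m,\qquad N_m=2\big\lceil\sqrt{b_m}\,\big\rceil,\qquad \Sigma_m=\{i/N_m:\ 0<i<N_m\}.$$

For integers $j\ne k$ and $m=|j-k|$, let $\ell_{jk}$ be $\log(f_k/f_j)$ truncated to $[-b_m,b_m]$. In this section $x_i=X_i/a_n$ and $y_i=Y_i-\tilde\beta_0X_i$. Define

$$S_{jk}=\sum_{i>n_0,\ x_i\in D}\ \int_{\mathbf T}\ell_{jk}(x_i,y_i+z)\varphi(z)\,dz,\qquad c_{jk}(s)=\int(e^{s\ell_{jk}}-1)f_j\,d\mu .$$

The score of $j$ is

$$K(j)=\max_{k,\,s}\big[sS_{jk}-c_{jk}(s)-40m^{3\alpha/4}\big]_+,$$

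where the maximum is over $k\ne j$ with $m\Delta\le2M$, and over $s\in\Sigma_m$.

Finally, let $J=\{j\in\mathbf Z:a_n|\beta(j)-\tilde\beta|\le M\}$ and $d_j=1+K(j)^{1/\alpha}$. The estimate is $\beta^*=\beta(\theta^*)$, where

$$\theta^*\ \text{ minimizes }\ \max_{j\in J}\frac{|\theta-j|}{d_j}\ \text{ over }\theta\in\mathbf R.$$

The construction is equivariant, so the law of $\beta^*-\beta$ does not depend on $\beta$. Define $\theta_0$ by $\beta(\theta_0)=\beta$, and let $j_0$ be an integer nearest to $\theta_0$. Both are determined by the pilot sample, and $P(j_0\in J)\to1$.

**LEMMA 3.1.** *For $r\ge0$, $\limsup_nP(K(j_0)>r)\le Ce^{-r}$, where $C$ depends only on $\alpha$.*

Proof. Condition on the pilot sample and take $j=j_0$. We have $y_i=Z_i+\theta_0\Delta x_i$. By Jensen's inequality and $\log(1+u)\le u$,

$$\log Ee^{sS_{jk}}\le\int_D\int_{\mathbf T}\big(e^{s\ell_{jk}(x,\,y+\theta_0\Delta x)}-1\big)\bar f(y)\,dy\,\nu_n(dx).$$

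The numbers $|j-\theta_0|\Delta$ and $|k-\theta_0|\Delta$ are at most $3M$. Hence the expression in parentheses is bounded, and Lipschitz in $x$, with constants depending only on $M$. Replacing $\nu_n$ by $\nu$, and then $\bar f$ by $f$, changes the integral by at most $C_M(e_n(M)+\|f-\bar f\|_1)$. By (3.4) and (3.5), with probability tending to one,

$$\log Ee^{sS_{jk}}\le1+c_{jk}(s)+\int(e^{s\ell_{jk}}-1)(f_{\theta_0}-f_j)\,d\mu$$

for all the relevant $k$ and $s$. To bound the last integral, note that

$$f_{\theta_0}-f_j=\big(\sqrt{f_{\theta_0}}-\sqrt{f_j}\big)^2+2\sqrt{f_j}\big(\sqrt{f_{\theta_0}}-\sqrt{f_j}\big)$$

and

$$|e^{s\ell_{jk}}-1|\le|e^{\ell_{jk}}-1|\le\min\Big(e^{b_m},\ 2e^{b_m/2}\big|\sqrt{f_k/f_j}-1\big|\Big).$$

By (3.7) and the Cauchy–Schwarz inequality, the integral is at most

$$2e^{b_m}+8e^{b_m/2}m^{\alpha/2}\le39m^{3\alpha/4}.$$

Markov's inequality and a union bound now give the lemma with $C=2e\sum_mN_m\exp(-m^{3\alpha/4})$. ∎

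Put $\kappa=(\hat R/\hat I)^{1/\alpha}$, so that $1\le\kappa^\alpha\le8$.

**LEMMA 3.2.** *For $\varepsilon\in(0,1)$ there is $m_0=m_0(\alpha,\varepsilon)$ such that, for every sample and all $j,k\in J$ with $|j-k|\ge m_0$,*

$$K(j)^{1/\alpha}+K(k)^{1/\alpha}\ge(1-\varepsilon)\kappa|j-k| .$$

Proof. Let $k-j=m>0$ and $s\in\Sigma_m$. Bound $K(j)$ from below by the term $(k,s)$, and $K(k)$ by the term $(j,1-s)$. Since $S_{kj}=-S_{jk}$, these statistics cancel in the weighted sum:

$$(1-s)K(j)+sK(k)\ge\int\big[(1-s)f_j+sf_k-\Pi\big]d\mu-40m^{3\alpha/4},$$

where $\Pi=(1-s)f_je^{s\ell_{jk}}+sf_ke^{-(1-s)\ell_{jk}}$.

Where there is no truncation, $\Pi=f_j^{1-s}f_k^s$. Elsewhere, since $b_m\ge2$,

$$\Pi\le e^{-b_m/N_m}\max(f_j,f_k)\le3e^{-b_m/N_m}\big(\sqrt{f_j}-\sqrt{f_k}\big)^2 .$$

Put $A=K(j)/m^\alpha$, $B=K(k)/m^\alpha$ and $\lambda=\hat\Lambda/\hat I$. By (3.3),

$$\int\big[(1-s)f_j+sf_k-f_j^{1-s}f_k^s\big]d\mu\ge m^\alpha\lambda(s)-1 .$$

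Together with (3.7) this gives, for $s\in\Sigma_m$,

$$(1-s)A+sB\ge\lambda(s)-\varepsilon_m,\qquad \varepsilon_m=6e^{-b_m/N_m}+41m^{-\alpha/4}\to0 .$$

If $\max(A,B)>8$ there is nothing to prove, so let $A,B\le8$. Given any $s\in(0,1)$, choose $s'\in\Sigma_m$ between $s$ and $1/2$ with $|s-s'|\le1/N_m$. The function $\lambda$ is concave with values in $[0,2]$, so $\lambda(s')\ge\lambda(s)-4/N_m$. The linear function changes by at most $8/N_m$ between $s$ and $s'$.

Thus, with $\varepsilon_m'=\varepsilon_m+12/N_m$, the pair $(A+\varepsilon'_m,B+\varepsilon'_m)$ is admissible for $\lambda$, and

$$(A+\varepsilon'_m)^{1/\alpha}+(B+\varepsilon'_m)^{1/\alpha}\ge\kappa .$$

The lemma follows because $\kappa\ge1$ and $u^{1/\alpha}$ is uniformly continuous on $[0,9]$. ∎

Proof of Theorem 3.1. (a) Put $\kappa'=(1-\varepsilon)\kappa$. We claim that

$$|\theta^*-j|\le d_j/\kappa'+2m_0\quad\text{for all }j\in J.\tag{3.8}$$

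Let $c=\max_{j\in J}|\theta^*-j|/d_j$. The claim is clear if $c\le1/\kappa'$. Otherwise, by the minimality of $\theta^*$, the maximum is attained at points $j_-<\theta^*<j_+$. Then

$$j_+-j_-=c(d_{j_-}+d_{j_+})>(d_{j_-}+d_{j_+})/\kappa' .$$

Lemma 3.2 forces $j_+-j_-<m_0$, and hence $d_{j_+}<\kappa'm_0$. Applying that lemma to $j$ and $j_+$ gives $|j-j_+|\le d_j/\kappa'+m_0$. This proves (3.8).

Take $j=j_0$ and use $\kappa=\hat R^{1/\alpha}\Delta$. With probability tending to one,

$$(1-\varepsilon)\hat R^{1/\alpha}a_n|\beta^*-\beta|\le K(j_0)^{1/\alpha}+C_1,\tag{3.9}$$

where $C_1=C_1(\alpha,\varepsilon)$. By (3.6) and Lemma 3.1, for $0<R'<R(G)$,

$$T(t)\le C\exp\big\{-\big[(1-\varepsilon)R'^{1/\alpha}t-C_1\big]_+^\alpha\big\}.$$

There is $C_2=C_2(\alpha,\varepsilon)$ such that $[z-C_1]_+^\alpha\ge(1-\varepsilon)z^\alpha-C_2$ for all $z\ge0$. Letting $R'\uparrow R(G)$ and renaming $\varepsilon$, we obtain (3.1).

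(b) We estimate $a_n$, $\alpha$ and $p$ from the pilot sample. Let $\xi_k$ be the $k$-th largest of $|X_1|,\dots,|X_{n_0}|$. With $k_1=\lfloor n^{1/8}\rfloor$ and $k_2=\lfloor n^{1/2}\rfloor$, put

$$\hat a=\frac{\xi_{k_1}^2}{\xi_{k_2}},\qquad\hat\alpha=\frac{\log(k_2/k_1)}{\log(\xi_{k_1}/\xi_{k_2})},$$

and project $\hat\alpha$ onto $[1/M,2-1/M]$. Let $\hat p$ be the proportion of positive values among the pilot regressors with $|X_i|\ge\xi_{k_2}$.

We may assume $\eta\le1$. Let $c=c_++c_-$. Chebyshev's inequality for binomial counts and (3.2) give, for some $\eta'>0$,

$$\xi_k=(cn_0/k)^{1/\alpha}\big(1+O_p(n^{-\eta'})\big)\quad(k=k_1,k_2),\qquad \hat p=p+O_p(n^{-\eta'}).$$

After decreasing $\eta'$ if necessary, $\hat\alpha-\alpha$ and $\hat a/(cn)^{1/\alpha}-1$ are also $O_p(n^{-\eta'})$.

Carry out the construction with $(\hat a,\hat\alpha,\hat p)$ in place of $(a_n,\alpha,p)$, and with $\nu_n$ defined conditionally on the pilot sample. Substitution in (3.2) gives $e_n(M)=O_p(\delta_M^{-3}n^{-\eta'})$. So (3.4) holds in probability for any sequence $M_n\to\infty$ with $C_M\delta_M^{-3}\le\log n$, and such a sequence does not depend on $F$.

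The proof of Lemma 3.1 was conditional on the pilot sample, and Lemma 3.2 is deterministic. Both therefore apply, with constants which are locally bounded in the index. Proposition A.3 again gives (3.6). Thus (3.9) holds with $\hat a$ and $\hat\alpha$. Since $\hat a/a_n\to1$ and $\hat\alpha\to\alpha$ in probability, (3.1) follows for each $t$ as before. ∎

Remark 3.1. The estimate $\beta^*$ is meant to show that the bound is sharp and that adaptation costs nothing in the exponent. We make no claim about its behavior in samples of moderate size.

**4. *M*-estimates and least dispersion estimates.** We now consider estimates which minimize

$$\sum_{i=1}^n|X_i|^\tau\varrho(Y_i-\phi X_i)\tag{4.1}$$

over $\phi\in\mathbf R$, for a fixed loss $\varrho$ and a fixed $\tau\ge0$. The case $\tau=0$ gives the *M*-estimates, including maximum likelihood. The case $\varrho(z)=z^2$, $\tau=(2-\gamma)/(\gamma-1)$ gives the least dispersion estimate for errors of index $\gamma\in(1,2)$; see Remark 5.2 of [9]. We impose no convexity, differentiability or moment condition on the loss.

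**THEOREM 4.1.** *Let Assumption 1 hold, and let $G$ have a positive continuous density on $\mathbf R$. Let $\varrho$ be continuous and nonconstant, and let $\hat\beta$ minimize (4.1) almost surely. Then*

$$\mathscr E(\hat\beta)<R(G)$$

*unless $\tau=0$, $G$ is normal and $\varrho$ is a quadratic polynomial. If $G$ is normal with mean zero, then the least squares estimate has $\mathscr E=R(G)$.*

The theorem recalls Gauss's characterization of the normal law, and the link between large deviation optimality and exponential families in Kester and Kallenberg [14]. The idea of the proof is as follows. Under the least favorable law $Q$, an efficient estimate has no freedom, and it must move to the right whenever a small change of $Q$ increases the mean of $\ell$. A minimizer of (4.1) moves according to its loss instead. Comparing the two gives a functional equation.

Proof. By Theorem 2.1, the first assertion concerns only the possibility $\mathscr E(\hat\beta)=R$. Assume this, and use the notation of Section 2.

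*Step 1. The infimum of $A(s)^{1/\alpha}+B(s)^{1/\alpha}$ is attained in $(0,1)$.* By (A.1),

$$-\Lambda''(s)\ge c_0:=\iint\min\big(g(y),g(y-x)\big)\,\ell^2\,dy\,\nu(dx)>0 .$$

Since $g>0$, dominated convergence gives $\Lambda(0+)=\Lambda(1-)=0$. For small $s$ we have $0\le A(s)\le\Lambda(s)$, so $A(0+)=0$. Likewise $B(1-)=0$. From $A'=-s\Lambda''$ and $B'=(1-s)\Lambda''$ we get

$$A(s)\ge c_0s^2/2,\qquad B(s)\ge c_0(1-s)^2/2 .$$

The derivative of $A^{1/\alpha}+B^{1/\alpha}$ has the sign of $sA^{1/\alpha-1}-(1-s)B^{1/\alpha-1}$. As $s\to0$, the first term is $O(A^{1/\alpha-1/2})$, which tends to $0$ because $\alpha<2$. Hence either $B(0+)=\infty$, or the derivative is negative near $0$. The same argument applies at $1$, so the infimum is attained.

Fix a minimizing $s$, and write $A=A(s)$ and $B=B(s)$. By Proposition A.1(c),

$$w:=(A/R)^{1/\alpha}\in(0,1),\qquad 1-w=(B/R)^{1/\alpha}.$$

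*Step 2. The response of an efficient estimate.* Let $\mathscr C$ be the vector space of smooth functions $\chi(x,y)$ with compact support in $\{x\ne0\}$ and with $\int\chi(x,y)\,dy=0$ for every $x$. Put

$$\lambda(\chi)=\iint\ell\chi\,dy\,\nu(dx).$$

Fix $\chi\in\mathscr C$ with $\lambda=\lambda(\chi)>0$. The function $q_s$ is bounded away from zero on the support of $\chi$, and $r_n\le1$. So for all small $\varepsilon>0$ the functions $q_s/r_n\pm\varepsilon\chi$ are the densities of probability laws $Q_\pm$. Constants in this step do not depend on $\varepsilon$, $t$ or $n$.

Under $Q_\pm^n$, the ratio $dQ^n_\pm/dQ^n$ has mean

$$\Big(1+\varepsilon^2r_n\iint\frac{\chi^2}{q_s}\,dy\,F_n(dx)\Big)^n .$$

By (2.1) and Markov's inequality, $\log(dQ_\pm^n/dQ^n)\le C\varepsilon^2t^\alpha$ w.h.p.

By (2.1) and (2.6), the mean of $S$ under $Q^n_\pm$ converges to $t^\alpha(-\Lambda'(s)\pm\varepsilon\lambda)$. Its variance is at most $2nE_Q\ell^2$, which converges to $-2t^\alpha\Lambda''(s)$. Hence (2.5) shows that, w.h.p. under $Q_\pm^n$,

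$$\log\frac{dQ_\pm^n}{dP_0^n}\le t^\alpha\big(A\pm s\lambda\varepsilon+C\varepsilon^2\big),\qquad\log\frac{dQ_\pm^n}{dP_1^n}\le t^\alpha\big(B\mp(1-s)\lambda\varepsilon+C\varepsilon^2\big).$$

Let $V^\pm$ be the value of $V$ for a sample from $Q_\pm^n$. Apply Lemma 2.1 with $E=R$ to these four bounds. We obtain constants $0<c<C$ such that, for each sufficiently small $\varepsilon$, w.h.p.

$$w-C\varepsilon\le V^-\le w-c\varepsilon,\qquad w+c\varepsilon\le V^+\le w+C\varepsilon .\tag{4.2}$$

*Step 3. The response of a minimizer.* Couple the two samples maximally, observation by observation. The $i$-th observations then differ with probability $\varepsilon\iint|\chi|\,dy\,F_n(dx)$, which is $O(t^\alpha/n)$. When they differ, both lie in the support of $\chi$.

Since $Q_\pm^n\ll P_0^n$, the variable $V^\pm$ almost surely minimizes

$$W^\pm(v)=\sum_{i=1}^n|x_i^\pm|^\tau\varrho(Y_i^\pm-vx_i^\pm).$$

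Therefore

$$(W^+-W^-)(V^+)\le(W^+-W^-)(V^-).\tag{4.3}$$

The common observations cancel in $W^+-W^-$. The number of remaining terms is $O(t^\alpha)$ w.h.p., and they are uniformly bounded and equicontinuous in $v\in[0,1]$. For fixed $v$, the difference has variance $O(t^\alpha)$, and its mean converges to $2\varepsilon t^\alpha\Phi_\chi(v)$, where

$$\Phi_\chi(v)=\iint|x|^\tau\varrho(y)\,\chi(x,y+vx)\,dy\,\nu(dx).$$

It follows that, for every $\delta>0$, w.h.p.

$$\sup_{0\le v\le1}\big|t^{-\alpha}(W^+-W^-)(v)-2\varepsilon\Phi_\chi(v)\big|\le\delta .$$

The function $\Phi_\chi$ is smooth. If $\Phi'_\chi(w)>0$, then for small $\varepsilon$ the bounds (4.2) give $\Phi_\chi(V^+)-\Phi_\chi(V^-)\ge c\varepsilon\Phi'_\chi(w)$ w.h.p. For small $\delta$ this contradicts (4.3). We have shown that, for $\chi\in\mathscr C$,

$$\lambda(\chi)>0\quad\Longrightarrow\quad\Phi'_\chi(w)\le0.\tag{4.4}$$

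*Step 4. The functional equation.* Take $\chi(x,y)=\chi_1(x)\zeta'(y-wx)$, where $\chi_1$ and $\zeta$ are smooth with compact support and $\chi_1$ vanishes near $0$. Put

$$\Psi(z)=\int\log g(y+z)\,\zeta'(y)\,dy .$$

This function is smooth, and $\Psi^{(k)}(0)=(-1)^k\int\zeta^{(k+1)}\log g$. We have

$$\lambda(\chi)=\int\chi_1(x)\big[\Psi(-(1-w)x)-\Psi(wx)\big]\nu(dx),$$

$$\Phi'_\chi(w)=\int\chi_1(x)\,x|x|^\tau\,\nu(dx)\int\varrho\,\zeta''.$$

Since $\log g$ is not affine, $\Psi'(0)\ne0$ for some $\zeta$. So there is $\chi_0\in\mathscr C$ with $\lambda(\chi_0)>0$. If $\lambda(\chi)=0$, then (4.4) applies to $\chi_0+u\chi$ for all real $u$, and gives $\Phi'_\chi(w)=0$. Hence $\Phi'_\chi(w)=c_1\lambda(\chi)$ on $\mathscr C$ for some constant $c_1$.

The measure $\nu$ has a positive density on at least one half-line. For all $x$ in that half-line, and all $\zeta$,

$$x|x|^\tau\int\varrho\,\zeta''=c_1\big[\Psi(-(1-w)x)-\Psi(wx)\big].\tag{4.5}$$

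If $c_1=0$, then $\varrho$ is affine and nonconstant. In that case (4.1) has no minimum whenever $\sum X_i|X_i|^\tau\ne0$, which has positive probability. Thus $c_1\ne0$.

Divide (4.5) by $x$ and let $x\to0$. The right side tends to $c_1\int\zeta''\log g$, which is nonzero for some $\zeta$. Therefore $\tau=0$ and $\varrho-c_1\log g$ is affine.

The left side of (4.5) is now linear in $x$. Differentiating three times and letting $x\to0$ gives

$$\big[(1-w)^3+w^3\big]\Psi'''(0)=0 .$$

So $\int\zeta^{(4)}\log g=0$ for every $\zeta$, and $\log g$ is a polynomial of degree at most three. Since $g$ is integrable on $\mathbf R$, the degree is two. Thus $G$ is normal and $\varrho$ is quadratic.

*Step 5. Least squares.* For $G=N(0,\sigma^2)$ we have $h(x)=1-e^{-x^2/(8\sigma^2)}$. Given the regressors, the probability that $a_n|\hat\beta_{\rm LS}-\beta|>t$ is at most

$$2\exp\Big\{-\sum_{i=1}^n\frac{x_i^2}{2\sigma^2}\Big\}=2\prod_{i=1}^n\big(1-h(2x_i)\big).$$

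By Proposition A.2, $T(t)\le2\exp\{-I(2t)^\alpha\}=2\exp\{-Rt^\alpha\}$. ∎

**5. Examples.** For the following symmetric distributions, $R=2^\alpha I$ can be computed from $h$ or from Proposition A.1(a).

| Error distribution | $h(x)$, $x>0$ | $R(G)$ |
|---|---|---|
| $N(0,\sigma^2)$ | $1-e^{-x^2/(8\sigma^2)}$ | $\Gamma(1-\alpha/2)(2\sigma^2)^{-\alpha/2}$ |
| Laplace, density $e^{-\lvert z\rvert}/2$ | $1-(1+x/2)e^{-x/2}$ | $\Gamma(2-\alpha)$ |
| Uniform on $[0,1]$ | $\min(x,1)$ | $2^\alpha/(1-\alpha)$ if $\alpha<1$; $\infty$ if $\alpha\ge1$ |

For standard Cauchy errors, $|\widehat{\sqrt g}(\xi)|^2=2\pi^{-2}K_0(|\xi|)^2$, where $K_0$ is the modified Bessel function. Since $\int_0^\infty\xi K_0(\xi)^2d\xi=1/2$, we get $R=2/\pi$ when $\alpha=1$.

Example 5.1 (*The loss of maximum likelihood*). Let $\alpha=1$ and let the errors be Laplace, so that $R=1$. The maximum likelihood estimate is the least absolute deviation estimate. By the symmetry of $G$ we may take $x_i=t|X_i|/a_n$ and consider only the right tail.

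Put $U=\sum x_i\operatorname{sgn}(Z_i-x_i)$. Up to null sets, the event $\{a_n(\hat\beta-\beta)>t\}$ lies between $\{U>0\}$ and $\{U\ge0\}$. For $0<\theta<1$,

$$Ee^{\theta x\operatorname{sgn}(Z_1-x)}=e^{-\theta x}+\tfrac12e^{-(1-\theta)x}-\tfrac12e^{-(1+\theta)x},$$

which is bounded on $x\geq 0$ and equals $1+O(x^2)$ near zero. Hence $\log Ee^{\theta U}\to-tk(\theta)$, where

$$k(\theta)=-\theta\log\theta-\tfrac12(1-\theta)\log(1-\theta)+\tfrac12(1+\theta)\log(1+\theta).$$

The maximum of $k$ is at $\theta=1/\sqrt2$. Markov's inequality at this point bounds the tail from above. Exponential tilting at a slightly larger $\theta$, as in Cramér's theorem, gives the matching lower bound. Thus

$$\mathscr E(\hat\beta_{\rm ML})=\log(1+\sqrt2)=0.881\ldots<1=R .$$

Example 5.2 (*Convex losses and heavy tailed errors*). Let $\varrho$ be convex with derivative $\psi$, and assume the conditions of Theorem 2.1 of [9]:

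- $\psi$ is Hölder of some order $\tau_1>\max(\alpha-1,0)$;
- $E|\psi(Z_1)|^{\tau_2}<\infty$ for some $\tau_2>\alpha$;
- $E\psi(Z_1)=0$ if $\alpha\ge1$.

Suppose also that $p>0$ and that $\psi(z_0)>0$ for some $z_0$. Then the *M*-estimate satisfies

$$T(t)\ge c\,t^{-\alpha\tau_1}P\big(Z_1>Ct^{1+\tau_1}\big),\qquad t\ge1.\tag{5.1}$$

To see this, put $x_i=X_i/a_n$. The normalized error exceeds $t$ whenever $\sum x_i\psi(Z_i-tx_i)>0$. The sums $\sum x_i\psi(Z_i)$ and $\sum|x_i|^{1+\tau_1}$ are tight, as shown in the proof of that theorem. So there is $C_1$ such that, with probability at least $1/2$, a given set of $n-1$ observations has all $|x_i|\le C_1$ and contributes at least $-C_1t^{\tau_1}$.

Take $C_2>C_1\max(1,1/\psi(z_0))$. The remaining observation makes the sum positive if

$$C_2t^{\tau_1}<x_i\le2C_2t^{\tau_1}\qquad\text{and}\qquad Z_i>z_0+2C_2t^{1+\tau_1}.$$

The $n$ events obtained in this way are disjoint, and (5.1) follows from (2.1).

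In particular, these estimates have $\mathscr E=0$ when the errors have a regularly varying right tail. For Huber's loss with Cauchy regressors and errors, (5.1) gives $T(t)\ge ct^{-3}$.

## APPENDIX

We collect here the properties of $I$, $\Lambda$ and $R$ which were used above. For Karamata's theorem and Potter's bounds see Bingham et al. [4].

**PROPOSITION A.1.** (a) *$I_\alpha(G)=\infty$ unless $G$ has a density $g$. If it has one, then, with the unitary Fourier transform,*

$$I_\alpha(G)=c_\alpha\int|\xi|^\alpha\big|\widehat{\sqrt g}(\xi)\big|^2d\xi,\qquad c_\alpha=\int(1-\cos x)\,\nu(dx).$$

(b) *In the symmetric case, $\Lambda(s)=\Lambda(1-s)$ and $R=2^\alpha I$.*

(c) *If $I<\infty$, then $\Lambda$ is twice continuously differentiable on $(0,1)$, and*

$$-\Lambda''(s)=\iint_{q_s>0} q_s\ell^2\,dy\,\nu(dx).\tag{A.1}$$

*Moreover, $-\Lambda''(1/2)\le8I$ and $R^{1/\alpha}=\inf_s\big[A(s)^{1/\alpha}+B(s)^{1/\alpha}\big]$.*

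Proof. (a) Suppose that $G(N)>0$ for a Lebesgue null set $N$. By Fubini's theorem, $G_x(N)=0$ for almost all $x$. For these $x$ we have $h(x)\ge1-\sqrt{1-G(N)}$, so $I=\infty$. If $G$ has a density, Plancherel's theorem gives

$$h(x)=\int(1-\cos\xi x)\big|\widehat{\sqrt g}(\xi)\big|^2d\xi,\tag{A.2}$$

and it remains to integrate with respect to $\nu$.

(b) The symmetry of $\Lambda$ follows from $h_s(-x)=h_{1-s}(x)$, since either $\nu$ or $h_s$ is symmetric. We may assume $I<\infty$. By concavity $(I,I)$ is admissible, so $R\le2^\alpha I$.

For $|r|\le1$ we have $\cosh rv-1\le r^2(\cosh v-1)$. With $r=1-2s$ and $a/b=e^{2v}$, this becomes

$$a+b-a^{1-s}b^s-a^sb^{1-s}\ge4s(1-s)\big(\sqrt a-\sqrt b\big)^2 .$$

Hence $h_s+h_{1-s}\ge8s(1-s)h$, and so $\Lambda(s)\ge4s(1-s)I$. An admissible pair therefore satisfies $A/s+B/(1-s)\ge4I$ for all $s$. Minimizing over $s$ gives $\sqrt A+\sqrt B\ge2\sqrt I$. By the convexity of $u^{2/\alpha}$, we get $A^{1/\alpha}+B^{1/\alpha}\ge2I^{1/\alpha}$.

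(c) With $a=g(y)$ and $b=g(y-x)$, the number $\Lambda(s)$ is the integral of $(1-s)a+sb-a^{1-s}b^s$. The first two derivatives of this expression in $s$ are bounded by a multiple of $(\sqrt a-\sqrt b)^2$, locally uniformly in $s\in(0,1)$. This gives the differentiability and (A.1). The inequality $\sqrt{ab}\,\log^2(b/a)\le4(\sqrt a-\sqrt b)^2$ gives $-\Lambda''(1/2)\le8I$.

By concavity, every pair $(A(s),B(s))$ is admissible. Conversely, let $(A,B)$ be admissible. If $B-A=\Lambda'(s)$ for some $s$, then $A\ge A(s)$ and $B\ge B(s)$. If $B-A>\Lambda'(s)$ for all $s$, then $\Lambda'(0+)$ is finite, and

$$A\ge\Lambda(0+)=A(0+),\qquad B\ge A+\Lambda'(0+)\ge B(0+).$$

The remaining case is handled in the same way at $s=1$. ∎

**PROPOSITION A.2.** *Under Assumption 1, $nEh_s(tX_1/a_n)\to t^\alpha\Lambda(s)$ for all $t>0$ and $0<s<1$.*

Proof. Let $U(\xi)=E(1-\cos\xi X_1)$. By (2.1) and Karamata's theorem, $nU(\xi/a_n)\to c_\alpha|\xi|^\alpha$, and $U(\xi)\le CP(|X_1|>1/|\xi|)$ for $0<|\xi|\le1$. Consequently,

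$$nU(\xi/a_n)\le C(1+|\xi|^{\alpha'}).$$

For $|\xi|\le a_n$ this follows from Potter's bounds, and for $|\xi|>a_n$ from $n\le Ca_n^{\alpha'}$. If $L$ has a finite positive limit, the bound holds with $\alpha'=\alpha$.

By (A.2) and dominated convergence, the proposition holds for $s=1/2$. Together with (2.1), this shows that

$$\lim_{\delta\to0}\limsup_{n\to\infty}\ nE\big[h(tX_1/a_n);\ |tX_1/a_n|\le\delta\big]=0 .$$

By (2.2) the same is true of $h_s$. Since $h_s$ is bounded and continuous, (2.1) completes the proof. ∎

**PROPOSITION A.3.** *Let $M_n\to\infty$ and $(\alpha_n,p_n)\to(\alpha,p)$. Let $f_n\in\mathscr F_{M_n}$ satisfy $\|f_n-G*\varphi\|_1\to0$. If $R_n$ is the value of $R$ for $f_n$ and $(\alpha_n,p_n)$, then $\liminf R_n\ge R(G)$.*

Proof. Identify $\mathbf T$ with $[-M_n/2,M_n/2)$. For each $x$, the laws with densities $f_n$ and $f_n(\cdot-x)$ converge weakly to $G$ and $G_x$. Hellinger integrals are upper semicontinuous under weak convergence, because

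$$\int(dP)^{1-s}(dP')^s=\inf_\phi\Big[(1-s)\int e^{s\phi}dP+s\int e^{-(1-s)\phi}dP'\Big],$$

with the infimum over bounded continuous $\phi$. By Fatou's lemma, the functions $\Lambda^{(n)}$ belonging to $f_n$ and $(\alpha_n,p_n)$ satisfy $\liminf\Lambda^{(n)}(s)\ge\Lambda(s)$ for each $s$.

Suppose that $R_n<R'<\infty$ along a subsequence. The admissible pairs which witness this are bounded. Any limit point $(A,B)$ of them is admissible for $\Lambda$ and satisfies $(A^{1/\alpha}+B^{1/\alpha})^\alpha\le R'$. Hence $R(G)\le R'$. ∎
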